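# Regeneration limit of nonlinear channels with finite-slope filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the slope of in-line nonlinear filters limits the Shannon capacity of a line of Gaussian spans. For every input of finite power, memoryless filters of slope (Lipschitz constant) at most $\Lambda$ deliver no more information than linear amplifiers of gain $\Lambda$. When the power at each node is limited to that of the linear line, the linear Shannon capacity can be exceeded if and only if $\Lambda>1$. Under the same limit we find the best capacity over all choices of $R$ filters between equal spans, in fixed dimension and at signal-to-noise ratios bounded away from zero, with an additive error that vanishes as $(R+1)(1-\Lambda^{-2})\to\infty$. Its constant term is given by the optimal sphere-packing density, and explicit soft-threshold filters approach it.

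---

Shannon's formula for the additive white Gaussian noise (AWGN) channel [1] is the standard against which transmission lines are measured. It is, however, a statement about linear systems. In a long line, such as an optical fibre link, noise enters gradually, and a nonlinear device can remove part of it before the rest arrives. The capacity of any memoryless channel is

$$
C=\sup_{P(x)} I(X;Y),\qquad I(X;Y)=\mathbb E\ln\frac{P(Y|X)}{P(Y)}, \tag{1}
$$

where the input is subject to the power constraints. For a nonlinear line $P(y|x)$ rarely has a closed form. A true limit on regeneration must also cover every device that could be placed in the line.

K. S. Turitsyn and S. K. Turitsyn showed that hard-decision regenerators can exceed the linear capacity [2]. Sorokina and Turitsyn [3] estimated the gain of such *ideal regenerators* on a rectangular grid and proposed it as the upper bound for regeneration. They also found numerically that the smooth map $y+\alpha\sin\beta y$ gives a gain, and argued that it can reach the ideal value at high signal-to-noise ratio (SNR).

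Rigorous converses are known in related settings. Steps that preserve both energy and entropy give no gain [4]. An infinite cascade of discrete channels with fixed-length relays retains only the rate of a zero-error code [5]. For power-limited Gaussian relays at a fixed SNR per span, the largest end-to-end information has order $\ln\ln R/\ln R$ [6]. For Lipschitz maps interleaved with noise, the distinguishability of *two* inputs is well understood [7–9], and averaging over pairs gives information bounds that grow linearly with power [10]. These results do not say when a smooth filter can beat Shannon's formula, how large the gain can be, or which filter attains it.

In this Letter we answer the first question at every SNR, and the other two asymptotically for long lines. The controlling parameter turns out to be the *largest slope* of the transfer function.

Consider a symbol $X\in\mathbb R^n$ sent through $R+1$ spans separated by $R\ge1$ filters:

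$$
X_0=X,\qquad Y_k=X_k+Z_k,\qquad X_{k+1}=T_{k+1}(Y_k),\qquad Y=Y_R. \tag{2}
$$

The noises $Z_k\sim\mathcal N(0,N_kI_n)$, with $N_k>0$, are independent of each other and of $X$. The filters $T_k:\mathbb R^n\to\mathbb R^n$ may differ from node to node and need not have fixed points. A filter has *slope at most* $\Lambda$ if $|T(y)-T(y')|\le\Lambda|y-y'|$ for all $y,y'$. The value $\Lambda=\infty$ allows every Borel map, including hard decisions.

As in [3], the SNR $\rho$ refers to the line with its filters removed. For input power $S>0$ per quadrature,

$$
N=\sum_{k=0}^R N_k,\qquad \rho=\frac SN,\qquad C_L=\frac n2\ln(1+\rho).
$$

Plain amplification would beat $C_L$ trivially. We therefore allow no node more power than it has in the linear line:

$$
\mathbb E|X_k|^2\le n\,(S+N_0+\dots+N_{k-1}),\qquad k=0,\dots,R. \tag{3}
$$

The *regeneration limit* $C(\Lambda)$ is the supremum of $I(X;Y)$ over all inputs and all filters of slope at most $\Lambda$ that satisfy (3). Information is measured in nats unless bits are named. We write $h$ for differential entropy, $D$ for relative entropy, $Q$ for the Gaussian tail function, and $Z$ for an independent standard Gaussian vector.

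We begin with a reference system, the chain of linear amplifiers. Its noise, referred to the input, is given by the Friis formula [11]. The same formula bounds every nonlinear line once the gains are replaced by slopes.

**Theorem 1 (nonlinear Friis law).** *Let $T_k$ have slope at most $\Lambda_k\in(0,\infty)$, and put*

$$
N_F=N_0+\frac{N_1}{\Lambda_1^2}+\dots+\frac{N_R}{(\Lambda_1\cdots\Lambda_R)^2}.
$$

*For every input with $\mathbb E|X|^2\le nS$, and with no constraint on the power at later nodes,*

$$
I(X;Y)\le I\big(X;X+\sqrt{N_F}\,Z\big)\le\frac n2\ln\Big(1+\frac S{N_F}\Big). \tag{4}
$$

*The first inequality is an equality for the amplifiers $T_k(y)=\Lambda_ky$.*

We use the entropic Kneser–Poulsen theorem of Aishwarya and Li [12, Theorem 1.7]. It states that for any random vector $U$, any map $T$ of slope at most 1 and any $V>0$,

$$
h\big(T(U)+\sqrt V Z\big)\le h\big(U+\sqrt V Z\big). \tag{5}
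$$

Applied directly to a filter inside the line, (5) lowers both $h(Y)$ and $h(Y|X)$, and says nothing about their difference. We avoid this by revealing the noise of the first span together with a suitable fraction of the signal.

*Proof.* Dividing $X_k$ and $Y_k$ by $\Lambda_1\cdots\Lambda_k$ reduces the claim to the case $\Lambda_k=1$, $N_F=N$. We use induction on $R$, for all inputs of finite power. The case $R=0$ is trivial. Put $V=N-N_0$, $\theta=N_0/N$ and

$$
W=\theta X+Z_0,\qquad W'=(1-\theta)X+\sqrt V Z. \tag{6}
$$

Given $W=w$, the output of the first filter is $X_1=T_1\big((1-\theta)X+w\big)$. This is a deterministic function of $(1-\theta)X$ with slope at most 1. The later noises are independent of $(X,W)$. Applying the induction hypothesis and then (5) to the conditional law of $X$, we obtain

$$
I(X;Y|W)=I(X_1;Y|W)\le I\big(X_1;X_1+\sqrt VZ\,\big|\,W\big)\le I(X;W'|W).
$$

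Hence $I(X;Y)\le I(X;W)+I(X;Y|W)\le I(X;W,W')$. Since $\theta/N_0=(1-\theta)/V$, the sum $W+W'$ is a sufficient statistic for $X$. This sum is $X$ plus Gaussian noise of variance $N$, which proves the first inequality. The second is Shannon's bound, and the equality case follows by summing the noises in (2). ∎

We shall also need the two-point counterparts of (4), which go back to [7–9]. If $K_x$ is the output density for the input $x$, then

$$
D(K_x\|K_{x'})\le\frac{|x-x'|^2}{2N_F},\qquad
\int\min(K_x,K_{x'})\ge 2Q\Big(\frac{|x-x'|}{2\sqrt{N_F}}\Big). \tag{7}
$$

Both follow from the same induction. Given $W=w$, the two possible values of $X_1$ are at most $(1-\theta)|x-x'|$ apart. The chain rule and the identity $\theta^2/N_0+(1-\theta)^2/V=1/N$ give the first bound.

For the second, the inductive claim is that $\int\min(pK_x,p'K_{x'})$ is at least its value for the Gaussian channel, for all weights $p,p'\ge0$. Revealing $W$ can only lower this integral. For each $w$ we apply the claim to the rest of the line, with the two densities of $W$ absorbed in the weights. The Gaussian value is nonincreasing in the distance between the inputs, so $Y$ may be replaced by $W'$. Sufficiency of $W+W'$ completes the step.

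For $\Lambda=\infty$, the bounds (4) and (7) hold with $N_F=N_0$, by data processing.

Theorem 1 shows that a filter which only pulls points together cannot beat the linear line, however much it suppresses the noise. It must also stretch somewhere. Any amount of stretching is enough.

**Theorem 2 (threshold).** *For all $n,R\ge1$ and all positive $S,N_0,\dots,N_R$,*

$$
C(\Lambda)=\frac n2\ln\Big(1+\frac{S}{\sum_kN_k\Lambda^{-2k}}\Big)\le C_L\quad(0<\Lambda\le1),
\qquad C(\Lambda)>C_L\quad(\Lambda>1).
$$

*Proof.* For $\Lambda\le1$, a Gaussian input with $T_k(y)=\Lambda y$ satisfies (3) and attains (4).

For $\Lambda>1$ we perturb the Gaussian input, in the spirit of [13], and match one weak sinusoidal filter to the perturbation. It suffices to treat $n=1$, since the quadratures can be used independently. Choose units with $S+N_0=1$, put $V=N-N_0$, and let $T_2,\dots,T_R$ be the identity. Write $\gamma_s$ for the $\mathcal N(0,s)$ density. For $\beta>0$ and small $\varepsilon>0$, give $X$ the density

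$$
\gamma_S(x)\Big[1+\varepsilon\,e^{\beta^2N_0/(2S)}\sin(\beta x/S)\Big].
$$

The perturbation is odd, so $\mathbb EX^2=S$. The filter input $U=X+Z_0$ has density $\gamma_1(u)(1+\varepsilon\sin\beta u)$. With $\kappa=e^{-2\beta^2}$,

$$
\mathbb E\sin\beta U=\frac{\varepsilon(1-\kappa)}2,\qquad
\mathbb E[U\cos\beta U]=\varepsilon\beta\kappa,\qquad
\mathbb E\cos^2\beta U=\frac{1+\kappa}2 .
$$

Take

$$
T_1(u)=c\,(u+\varepsilon\cos\beta u),\qquad c^{-2}=1+\varepsilon^2\Big(2\beta\kappa+\frac{1+\kappa}2\Big).
$$

Then (3) holds with equality, $\mathbb EY^2=S+N$, and the slope is at most $1+\varepsilon\beta$. Gaussian integration by parts gives $\mathbb E[Z_0\cos\beta U]=-N_0\beta\,\mathbb E\sin\beta U$. Therefore, at fixed $\beta$,

$$
\mathbb E[XY]-S=\varepsilon^2\Phi(\beta)+O(\varepsilon^4),\qquad
\Phi(\beta)=\frac{N_0\beta(1-\kappa)}2+\beta\kappa-S\Big(\beta\kappa+\frac{1+\kappa}4\Big),
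$$

and $\Phi(\beta)\to\infty$ as $\beta\to\infty$.

Let $p_\varepsilon$ be the density of $Y$, so that $p_0=\gamma_{S+N}$. We have $h(Y)=\frac12\ln[2\pi e(S+N)]-D(p_\varepsilon\|p_0)$ and $h(Y|X)\le\frac12\ln[2\pi e\,\mathbb E(Y-X)^2]$. Since $\mathbb E(Y-X)^2=N-2(\mathbb E[XY]-S)$, and $D$ is at most the $\chi^2$ divergence,

$$
I(X;Y)-C_L\ge\frac{\mathbb E[XY]-S}N-\int\frac{(p_\varepsilon-p_0)^2}{p_0}. \tag{8}
$$

To evaluate the last term, differentiate

$$
p_\varepsilon(y)=\int\gamma_1(u)(1+\varepsilon\sin\beta u)\,\gamma_V\big(y-T_1(u)\big)\,du .
$$

For fixed $\beta$ and small $\varepsilon$, the derivative $|\partial_\varepsilon p_\varepsilon(y)|$ is at most a constant times $e^{-y^2/[3(1+V)]}$. Indeed $c\to1$, and polynomial factors and bounded shifts are absorbed by slightly enlarging the two Gaussian variances. By dominated convergence the last term of (8) is $\varepsilon^2[\Psi(\beta)+o(1)]$, where $\Psi=\int\dot p^{\,2}/p_0$ and $\dot p$ is the derivative at $\varepsilon=0$.

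At $\varepsilon=0$ the law of $U$ given $Y=y$ is Gaussian, with mean $\bar u=y/(1+V)$ and variance $v=V/(1+V)$. Integrating by parts, and taking the expectation under this law,

$$
\frac{\dot p(y)}{p_0(y)}=\mathbb E\big[(1+\beta)\sin\beta U+U\cos\beta U\,\big|\,y\big]
=e^{-\beta^2v/2}\big[(1+\beta-\beta v)\sin\beta\bar u+\bar u\cos\beta\bar u\big].
$$

Thus $\Psi(\beta)\le(2+\beta)^2e^{-\beta^2v}\to0$. Fix $\beta$ with $\Phi(\beta)>N\Psi(\beta)$. For small $\varepsilon$ the right side of (8) is positive and the slope is below $\Lambda$. ∎

We now turn to the size of the gain. From here on the spans are equal and $1<\Lambda\le\infty$. Put

$$
\nu=N_k=\frac N{R+1},\qquad q=1-\Lambda^{-2},\qquad G=(R+1)\,q .
$$

We call $G$ the *regeneration strength*. Since $N/N_F=G/[1-(1-q)^{R+1}]\le G/(1-e^{-G})\le1+G$, Theorem 1 gives

$$
C(\Lambda)\le\frac n2\ln\big[1+(1+G)\rho\big] \tag{9}
$$

for a line of any length. A large gain therefore requires large $G$, and in that regime the limit can be found exactly.

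Let $M_L$ be the largest number of points with mutual distances at least 1 in an $n$-dimensional cube of side $L$. Let $\Theta_n=\lim_{L\to\infty}M_L/L^n$. This is the number of centres per unit volume in the densest packing of spheres of unit diameter. Known values include $\Theta_1=1$, $\Theta_2=2/\sqrt3$, $\Theta_8=2^4$ and $\Theta_{24}=2^{24}$ [14,15].

**Theorem 3 (regeneration limit).** *Fix $n$ and $\rho_0>0$. For equal spans, under the power constraint (3),*

$$
\boxed{\,C(\Lambda)=\frac n2\ln\frac{\pi e\,\rho\,G}{4\ln G}+\ln\Theta_n+o(1)\,}\qquad(G\to\infty). \tag{10}
$$

*The error tends to zero uniformly over $\rho\ge\rho_0$ and over all $R$ and $1<\Lambda\le\infty$ with $(R+1)(1-\Lambda^{-2})=G$.*

The formula covers hard decisions, filters of fixed slope, and distributed regeneration in which $\Lambda\to1$ as the number of filters grows. To prove it, put

$$
\sigma^2=\frac\nu q=\frac NG,\qquad d_0=\sigma\sqrt{8\ln G},\qquad
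F(d)=\frac n2\ln\frac{2\pi eS}{d^2}+\ln\Theta_n .
$$

Then (10) reads $C(\Lambda)=F(d_0)+o(1)$. Note that $S/d_0^2=\rho G/(8\ln G)\to\infty$. Fix $0<\delta<1/2$. All error terms below are uniform in $\rho\ge\rho_0$, $R$ and $\Lambda$ once the auxiliary choices are fixed.

*Proof of the lower bound.* We first choose the alphabet. Let $r=d_0/[2(1-\delta)^2]$. Take a periodic set $\mathcal P$ with mutual distances at least 1 and density at least $e^{-\delta}\Theta_n$. One is obtained by repeating an optimal configuration in a large cube with period $L+1$. Take also a continuous probability density $f$, supported in a ball $|x|\le J$, with $\int|x|^2f<n$ and $h(f)\ge\frac n2\ln(2\pi e)-\delta$.

The alphabet $\mathcal A$ consists of the points of $2r\mathcal P$ in the ball $|x|\le J\sqrt S$, used with probabilities proportional to $f(x/\sqrt S)$. Since $r/\sqrt S\to0$, convergence of Riemann sums gives

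$$
H(X)\ge F(2r)-2\delta-o(1),\qquad \frac{\mathbb E|X|^2}S\to\int|x|^2f<n. \tag{11}
$$

The open balls of radius $r$ around the symbols are disjoint, and we call them *cells*. For finite $\Lambda$, use at every node the *soft-threshold filter*

$$
T(y)=x+\big[\,r-\Lambda(r-|y-x|)\,\big]_+\frac{y-x}{|y-x|}\qquad(|y-x|<r,\ x\in\mathcal A), \tag{12}
$$

with $T(x)=x$, and with $T(y)=y$ outside the cells. It is flat around each symbol and then rises at the full permitted slope until it meets the identity.

In a cell, $T(y)-x=\Lambda(z-\Pi z)$, where $z=y-x$ and $\Pi$ is the projection onto the ball of radius $r(1-1/\Lambda)$. The map $z\mapsto z-\Pi z$ has slope at most 1, and $T$ is continuous across the cell boundaries. So $T$ has slope at most $\Lambda$. It moves no point by more than $r(1-1/\Lambda)\le qr$.

We follow $T$ by a limiter, the projection onto the ball of radius $(J+1)\sqrt S$. This does not increase the slope, and for large $G$ it leaves every cell unchanged.

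Next we bound the probability of *escape*, the event that $|Y_k-X|\ge r$ for some $k$. Condition on $X=x$ and put

$$
t_k=|X_k-x|,\qquad s_k=|Y_k-x|,\qquad \zeta_k=s_k-\mathbb E[s_k\mid Z_0,\dots,Z_{k-1}].
$$

As a function of $Z_k$, the distance $s_k$ has slope 1. Gaussian concentration [16, Theorem 5.5] gives $\mathbb E[e^{\lambda\zeta_k}\mid Z_0,\dots,Z_{k-1}]\le e^{\lambda^2\nu/2}$ for all real $\lambda$. By the maximal inequality for nonnegative supermartingales, for fixed $j$, deterministic weights $w_i$ and $u>0$,

$$
\Pr\Big[\max_k\sum_{i=j}^kw_i\zeta_i\ge u\Big]\le\exp\Big(-\frac{u^2}{2\nu\sum_iw_i^2}\Big). \tag{13}
$$

Let $b=\sigma\sqrt n=o(r)$, and define the margin $\mu_k=r-b-\max(t_k,b)$. Then $\mu_k\le\mu_0=r-2b$. The conditional mean of $s_k$ is at most

$$
\sqrt{t_k^2+n\nu}\le\max(t_k,b)+\frac{qb}2\le\max(t_k,b)+\Big(1-\frac1\Lambda\Big)b,
$$

so $r-s_k\ge\mu_k-\zeta_k+b/\Lambda$. While $s_k<r$, the filter (12) gives $r-t_{k+1}=\min\{r,\Lambda(r-s_k)\}$, and hence

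$$
\mu_{k+1}\ge\min\{r-2b,\ \Lambda(\mu_k-\zeta_k)\}.
$$

If the first escape occurs at $k$, then $\mu_k-\zeta_k\le0$. Iterating from the last $j\le k$ with $\mu_j=r-2b$, we find

$$
\sum_{i=j}^k\Lambda^{j-i}\zeta_i\ge r-2b. \tag{14}
$$

A union bound over $j$ would cost a factor $R$, which may be far larger than $G$. We therefore group the starting points. Let $\ell=\lceil\delta^2/(4q)\rceil$, and let $j'$ be the least multiple of $\ell$ with $j'\ge j$. There are at most $4G/\delta^2+2$ possible values of $j'$. Fix one of them.

By summation by parts, the terms of (14) with $i<j'$ contribute at most twice the largest absolute partial sum of the $\zeta_i$ over the window $j'-\ell<i<j'$. Since $(\ell-1)\nu\le\delta^2\sigma^2/4$, (13) shows that this bound exceeds $\delta r$ with probability at most $2e^{-r^2/(2\sigma^2)}$. If it does not, (14) forces

$$
\sum_{i=j'}^k\Lambda^{j'-i}\zeta_i\ge(1-\delta)r-2b .
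$$

Here (13) applies with $\nu\sum_iw_i^2\le\nu/q=\sigma^2$. Altogether, for large $G$,

$$
\Pr[\text{escape}]\le3\Big(\frac{4G}{\delta^2}+2\Big)\exp\Big(-\frac{[(1-\delta)r-2b]^2}{2\sigma^2}\Big)
=G^{1-(1-\delta)^{-2}+o(1)}\le G^{-\delta}=:\eta. \tag{15}
$$

An escaped symbol does not travel too far. Let $e_k^2=\mathbb E|X_k-X|^2$. The limiter does not increase the distance from $X$, so $e_{k+1}\le\sqrt{e_k^2+n\nu}+qr$. Induction gives $e_k\le kqr+\sqrt{kn\nu}$, and thus

$$
\big(\mathbb E|Y-X|^2\big)^{1/2}\le Gr+\sqrt{nN}\le2Gr. \tag{16}
$$

For $\Lambda=\infty$ we use instead the ideal regenerator, which returns the nearest point of $\mathcal A$. Now $G=R+1$ and $\sigma^2=\nu$. Escape requires $|Z_k|\ge r$ for some $k$, so its probability is at most $Ge^{-(r-b)^2/(2\sigma^2)}\le\eta$. Also $|X_{k+1}-X_k|\le2|Z_k|$, which again gives the bound $2Gr$ in (16).

In both cases, (11) and the escape bound imply that for large $G$

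$$
\mathbb E|X_k|^2\le\mathbb E(|X|+r)^2+\eta(J+1)^2S\le nS .
$$

So the power constraint (3) holds.

It remains to bound $H(X|Y)$ uniformly in the size of the alphabet. Comparing volumes shows that $\sum_{x\in\mathcal A}(1+|x-y|/r)^{-n-1}\le c_n$ for every $y$, where $c_n\ge1$ depends only on $n$. The weights

$$
\varphi(x|y)=(1-\eta)\mathbf 1\{|x-y|<r\}+\frac\eta{c_n}\Big(1+\frac{|x-y|}r\Big)^{-n-1}
$$

therefore sum to at most 1, so $H(X|Y)\le-\mathbb E\ln\varphi(X|Y)$. Use the first term of $\varphi$ when there is no escape and the second otherwise. With $\ln(1+t)\le\ln G+t/G$, the Cauchy–Schwarz inequality and (16),

$$
H(X|Y)\le-\ln(1-\eta)+\eta\ln\frac{c_n}\eta+(n+1)\big(\eta\ln G+2\sqrt\eta\big)=o(1).
$$

By (11), $C(\Lambda)\ge F(d_0)+2n\ln(1-\delta)-2\delta-o(1)$. Letting $\delta\to0$ proves the lower bound. ∎

The converse must cover filters that have no alphabet and no cells. The idea is that some part of a good line loses almost no information, and there the line is forced to behave like a sphere packing.

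*Proof of the upper bound.* Take any admissible input and filters. We may assume $I(X;Y)\ge F(d_0)$, since otherwise there is nothing to prove.

Divide the beginning of the line into consecutive blocks of $m=\lceil(\ln G)/q\rceil$ spans, numbered $j=0,1,\dots,\lfloor G/\ln^2G\rfloor$. Block $j$ leads from $X_{jm}$ to $Y_{(j+1)m-1}$. The total noise in these blocks is $O(N/\ln G)$. So they fit in the line, and by (3) the power in them is at most $nS(1+o(1))$. The Friis noise of each block is

$$
\sigma_1^2=\sigma^2\big[1-(1-q)^m\big]=\sigma^2\big[1+O(1/G)\big].
$$

By Theorem 1, the information about $X$ at the end of block 0 is at most

$$
\frac n2\ln\Big(1+\frac S{\sigma_1^2}\Big)=F(d_0)+O(\ln\ln G).
$$

It is nonincreasing along the line and ends at or above $F(d_0)$. For large $G$, some later block, with input $A$ and output $B$, therefore satisfies

$$
I(X;A|B)=I(X;A)-I(X;B)\le G^{-1}\ln^3G. \tag{17}
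$$

Let $K_a$ be the output density of this block. Let $\pi_a$ and $\pi'_y$ be the laws of $X$ given $A=a$ and given $B=y$. The left side of (17) equals $\mathbb E\,D(\pi_A\|\pi'_B)$. The Hellinger metric $\mathrm{He}(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ and the total variation distance obey $\mathrm{TV}\le\mathrm{He}\le\sqrt D$. Call a point $a$ *good* if

$$
\int K_a(y)\,\mathrm{He}^2(\pi_a,\pi'_y)\,dy\le G^{-1}\ln^5G .
$$

By (17) and Markov's inequality, $A$ is bad with probability at most $\ln^{-2}G$.

Put $d=(1-\delta)d_0$, and let $a,a'$ be good points with $|a-a'|<d$. By (7),

$$
\int\min(K_a,K_{a'})\ge2Q\Big(\frac d{2\sigma_1}\Big)=G^{-(1-\delta)^2+o(1)}.
$$

Integrate the inequality $\mathrm{He}^2(\pi_a,\pi_{a'})\le2\mathrm{He}^2(\pi_a,\pi'_y)+2\mathrm{He}^2(\pi_{a'},\pi'_y)$ against $\min(K_a,K_{a'})$. For large $G$ this yields

$$
\mathrm{He}^2(\pi_a,\pi_{a'})\le G^{-1+(1-\delta)^2+o(1)}\le G^{-\delta}. \tag{18}
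$$

Thus good points closer than $d$ say almost the same thing about $X$.

Fix $L$ and partition $\mathbb R^n$ into cubes of side $Ld$. Within each cube, join two good points if they are closer than $d$, and call the connected components *clusters*. These are relatively open in the set of good points of the cube, and hence measurable. Points of different clusters are at least $d$ apart, so a cube contains at most $M_L$ clusters.

On a shortest chain between two points of a cluster, the odd-numbered points are mutually at least $d$ apart. The chain therefore has at most $2M_L$ points. By (18),

$$
\mathrm{TV}(\pi_a,\pi_{a'})\le\xi:=2M_LG^{-\delta/2}\qquad\text{for }a,a'\text{ in the same cluster}. \tag{19}
$$

Let $\Gamma$ record the cube containing $A$, together with the cluster of $A$ or the label "bad". Then

$$
I(X;Y)\le I(X;B)\le H(\Gamma)+I(X;B|\Gamma). \tag{20}
$$

We show that the last term is negligible. For two laws $P,P'$ on one cube, write $PK$ and $P'K$ for the corresponding output laws. A maximal coupling, the joint convexity of $D$ and (7) give

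$$
D(PK\|P'K)\le\frac{nL^2d^2}{2\sigma_1^2}\,\mathrm{TV}(P,P')=O(\ln G)\,\mathrm{TV}(P,P').
$$

Condition on a value of $\Gamma$. Since $\Gamma$ is a function of $A$, the chain $X\to A\to B$ remains Markov with the same kernel $K$. Apply the last bound with $P=P_{A|X}$ and $P'=P_A$, and average over $X$. With all laws conditioned on that value,

$$
I(X;B)\le O(\ln G)\,\mathrm{TV}(P_{XA},P_X\otimes P_A)=O(\ln G)\,\mathbb E\,\mathrm{TV}(\pi_A,\mathbb E\pi_A).
$$

The expectation is at most $\xi$ on a cluster, by (19), and at most 1 on a bad label. Hence

$$
I(X;B|\Gamma)\le O(\ln G)\,(\xi+\ln^{-2}G)=o(1).
$$

To bound $H(\Gamma)$, let $\tilde A$ be uniformly distributed in the cube containing $A$. The entropy of the cube index is $h(\tilde A)-n\ln(Ld)$. Since $|\tilde A-A|\le\sqrt nLd=o(\sqrt S)$, we have $\mathbb E|\tilde A|^2\le nS(1+o(1))$. The Gaussian bound on $h(\tilde A)$ and (20) now give

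$$
I(X;Y)\le\frac n2\ln\frac{2\pi eS}{d^2}+\ln\frac{M_L+1}{L^n}+o(1).
$$

Let $G\to\infty$, then $L\to\infty$ and $\delta\to0$. This proves $C(\Lambda)\le F(d_0)+o(1)$ and completes the proof of Theorem 3. ∎

Formula (10) gives the exact *price of finite slope* in a long line. At fixed $\Lambda>1$, uniformly for $\rho\ge\rho_0$,

$$
\lim_{R\to\infty}\big[C(\infty)-C(\Lambda)\big]=\frac n2\ln\frac1{1-\Lambda^{-2}}. \tag{21}
$$

Per quadrature this is 1.26 bits at $\Lambda=1.1$, 0.21 bit at $\Lambda=2$ and 0.03 bit at $\Lambda=5$. Moderately steep filters thus come close to hard decisions, but raising the SNR does not close the gap.

As an example, take $n=1$ and the sine map $y+\alpha\sin\beta y$ with $0<\alpha\beta\le1$, the range studied in [3]. Its slope is $1+\alpha\beta\le2$. Under (3), a long line of such filters stays at least $\frac12\log_2\frac43-o(1)$ bit below optimally spaced ideal regenerators, whatever the parameters and the input. The estimate in [3], which predicts no loss at $\alpha\beta=1$ as $\rho\to\infty$, therefore does not hold for long lines. Only the input power is constrained in [3]. For a fixed sine filter this makes no difference in that limit, because each filter moves the signal by at most $\alpha$ and the in-line power is $S(1+o(1))$.

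The constant in (10) also determines what is gained by regenerating several quadratures jointly. Compared with treating each one separately, the asymptotic gain is exactly $\log_2\Theta_n$ bits per symbol, at every slope $\Lambda>1$. This is 0.21 bit for a complex field, 4 bits in eight dimensions and 24 bits in twenty-four. In these dimensions the rectangular ideal regenerator is not the upper bound.

In summary, the Friis formula with slopes in place of gains bounds the information carried by any line of memoryless Lipschitz filters and Gaussian spans. At the power of the linear line, Shannon's linear limit can be exceeded precisely when slopes above one are allowed. For equal spans in fixed dimension, the best capacity at large regeneration strength is given by (10), and the filter (12) on a dense packing approaches it. Two cases remain open: the exact value of $C(\Lambda)$ for $\Lambda>1$ at finite $G$, where we have Theorem 2 and the bound (9), and filters whose dimension grows with $G$.

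---

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[2] K. S. Turitsyn and S. K. Turitsyn, Opt. Lett. **37**, 3600 (2012).

[3] M. A. Sorokina and S. K. Turitsyn, *Shannon capacity of nonlinear regenerative channels*, arXiv:1305.1537 (2013). See also *Regeneration limit of classical Shannon capacity*, Nat. Commun. **5**, 3861 (2014).

[4] G. Kramer, M. I. Yousefi and F. R. Kschischang, *Upper bound on the capacity of a cascade of nonlinear and noisy channels*, arXiv:1503.07652.

[5] U. Niesen, C. Fragouli and D. Tuninetti, IEEE Trans. Inf. Theory **53**, 4039 (2007).

[6] Y. Polyanskiy and Y. Wu, *Dissipation of information in channels with input constraints*, arXiv:1405.3629.

[7] M. Arnaudon, A. Thalmaier and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).

[8] V. Feldman, I. Mironov, K. Talwar and A. Thakurta, *Privacy amplification by iteration*, arXiv:1808.06651.

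[9] J. Bok, W. Su and J. M. Altschuler, *Shifted interpolation for differential privacy*, arXiv:2403.00278.

[10] J. Liang, S. Mitra and A. Wibisono, *On independent samples along the Langevin diffusion and the unadjusted Langevin algorithm*, arXiv:2402.17067.

[11] H. T. Friis, Proc. IRE **32**, 419 (1944).

[12] G. Aishwarya and D. Li, *The Kneser–Poulsen phenomena for entropy*, arXiv:2409.03664.

[13] E. Abbe and L. Zheng, IEEE Trans. Inf. Theory **58**, 721 (2012).

[14] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. (Springer, 1999).

[15] M. S. Viazovska, Ann. Math. **185**, 991 (2017); H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska, Ann. Math. **185**, 1017 (2017).

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
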